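# Optimal Private Decentralized Learning over Resource-Limited Over-the-Air Networks without Shared Secrets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We propose *DLPS-OA*, a decentralized algorithm for non-convex learning over time-varying wireless networks with few subcarriers, limited transmit power and channel noise. Qiao et al. (MobiHoc 2023) proved a convergence bound for this setting in which the communication errors persist, and their privacy guarantee covers one subcarrier in one round. Our bound has no error floor. Its leading term is $O(\sigma_1\sqrt{L\Delta\Gamma/(nT)})$, independently of the topology and the channel, where $\Gamma\ge1$ is a design parameter. With $\Gamma=\Theta(\sqrt{d\ln(1/\delta)}/\varepsilon)$, the entire run is $(\varepsilon,\delta)$-differentially private against any curious client, and against an eavesdropper who hears every receiver. We need no shared secrets, secure links or bounded gradients. Furthermore, in high dimension we prove that this private rate is optimal up to a universal constant, even among algorithms with noiseless links and a trusted server. Finally, we prove that superposition is essential: over orthogonal links, privacy against the eavesdropper requires $\sqrt n$ times more rounds, up to logarithmic factors.

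**KEYWORDS:** decentralized learning, over-the-air computation, differential privacy, lower bounds

## 1 INTRODUCTION

In decentralized learning, clients train a common model by talking only to their neighbors. Over-the-air computation lets these neighbors transmit simultaneously, so that the channel adds their signals. This saves bandwidth, and it suggests a privacy benefit because only sums are received.

Qiao et al. [22] studied both effects through their algorithm DLLR-OA. Their main theorem bounds the distance between the gradient and a rescaled error vector. With their step length, the bound contains a term of order $\sigma_1^2n^{-2}\sum_{t<T}(\text{squared error in round }t)$. It therefore gives the rate $O(1/\sqrt{nT})$ without errors, but grows with $T$ when errors persist. A stronger theorem faces three challenges.

1. **Persistent errors.** Missing subcarriers and channel noise affect every round.
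2. **Privacy of the whole run.** Clients can share the burden of privacy noise only if their individual contributions stay hidden. They have no common secrets, and their neighborhoods keep changing.
3. **Optimality.** A matching lower bound must charge for privacy at every step of the optimization.

We address all three. Let $\alpha$ be the target gradient norm and put
$$T_\star=\frac{L\Delta\sigma_1^2\sqrt{d\ln(1/\delta)}}{n\,\varepsilon\,\alpha^4}.\tag{1}$$
Our contributions are the following.

- We design DLPS-OA, whose gradient bound tends to zero for every client, at any fixed bandwidth and signal-to-noise ratio (Theorem 1).
- We prove differential privacy (DP) for the entire run on every admissible sequence of graphs (Theorem 2). The leading term in the number of rounds is then $O(T_\star)$.
- We prove that $\Omega(T_\star)$ rounds are necessary in high dimension, whatever the communication medium (Theorem 3).
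- We prove that $\widetilde\Omega(\sqrt n\,T_\star)$ rounds are necessary over orthogonal links, for arbitrarily interactive protocols (Theorem 4).

## 2 RELATED WORK

Over noiseless links, the non-private rate $\sigma_1\sqrt{L\Delta/(nT)}$ is optimal [3] and is attained on time-varying networks [12]. Over wireless links, Michelusi [20] proved convergence for strongly convex losses. The recent analysis in [5], like [22], retains floors caused by noise and sparsification.

Private distributed methods such as [13, 17] protect each client with its own independent noise. Sabater et al. [23] and Allouah et al. [1] recover the accuracy of a trusted server by adding masks that cancel. The DECOR algorithm [1] is the closest upper bound to ours. It assumes pairwise secrets, noiseless links and bounded gradients, all of which we remove. It also treats collusion, which we do not. Better exponents are known when the individual sample losses are Lipschitz and smooth and can be queried repeatedly [4]. Those assumptions are absent from [22] and from this paper.

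Our algorithm uses cancelling masks as above, distributed noise with modular sums [14], and damped consensus over noisy links [16]. That a public sum can hide which sender sent which bit is a classical idea in key generation [2, 9]. See also [11] for secure over-the-air computation with a jammer. Our addition is to build masks and allocate noise on an arbitrary changing graph, with only a constant loss in the leading term.

Menart and Nikolov [19] proved oracle lower bounds for private convex optimization. Their main bound assumes that every oracle response is privatized. Lowy and Razaviyayn [18] proved convex lower bounds without a trusted server. Our lower bounds build on rotated chain functions [3, 8], their division among clients (e.g., [12]), rare large samples [3, 15], fingerprinting [6], and repetition of records [24]. The new ingredient is a chain in which every step requires one group of clients to pass a high-dimensional mean to another.

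In summary, we know of no earlier work that determines the optimal private rate in this oracle model, or attains it over the air.

## 3 PRELIMINARIES

### 3.1 Decentralized Learning Model

The clients $\mathcal V=\{1,\dots,n\}$, $n\ge2$, minimize
$$f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(\theta,\xi_i),\qquad\theta\in\mathbb R^d.$$
They start at $0$, and $f(0)-\inf f\le\Delta$. In each round, each client receives one fresh independent sample and may evaluate its gradient at one point. These gradients are unbiased.

The mixing matrices $\mathcal W^t=(W^t_{ij})$ form an arbitrary deterministic sequence. Client $i$ learns its weights and its neighbor set $N_i^t=\{j\ne i:W_{ij}^t>0\}$ only in round $t$. The clients know $n$, $\Delta$ and the constants in the assumptions below.

### 3.2 Over-the-Air Aggregation

We use the channel of [22]. On subcarrier $k\le d_i^t$, client $i$ receives
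$$y_i^t(k)=\sum_{j\in N_i^t}b_{ij}^t(k)h_{ij}^t(k)x_{ij}^t(k)+n_i^t(k),\qquad\sum_k|b_{ij}^t(k)x_{ij}^t(k)|^2\le E_{ij}^t.\tag{2}$$
Here $x$ is the symbol, $b$ is the power scaling, and $h$ is the gain, which the transmitter knows. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

In [22], each receiver sends its neighbors an error-free coordinate mask in each round. We replace it by a short request, which is public and independent of all data.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\alpha$, $\Gamma$ | Target accuracy and privacy factor |
| $K$, $B$, $H$ | Number of epochs, batch size, communication rounds per epoch |
| $s$, $\nu$ | Subcarriers used, bound on the normalized noise variance |
| $\mathrm{clip}_C$ | Projection onto the Euclidean ball of radius $C$ about $0$ |
| $O,\Omega,\Theta$ | Bounds up to universal constants |

## 4 DECENTRALIZED LEARNING WITH PRIVATE SUMMATION OVER THE AIR

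### 4.1 DLPS-OA Algorithm

Section 4.3 shows how to operate (2) as a normalized channel. On each of $s$ subcarriers, the receiver then gets the sum of its neighbors' symbols from $[-1,1]$, plus Gaussian noise of variance at most an integer $\nu$.

Fix $0<\alpha\le\sqrt{L\Delta}$, $\Gamma\ge1$ and $0<\delta\le1/2$. The constants $L,\sigma_1,\sigma_2,\rho$ are defined in Section 4.2. Put
$$K=\Big\lceil\frac{L\Delta}{\alpha^2}\Big\rceil,\qquad P=\frac{2ndK\nu}{(1-\rho)\delta}\Big(1+\frac{\sigma_1+\sigma_2}{\alpha}\Big).$$
Let $\Lambda\ge c_1\ln P$ be an integer, where $c_1$ is a large universal constant, and set
$$C=\frac{2\sigma_1^2}{\alpha}+4\sigma_2+44\Lambda\sqrt K\alpha,\qquad B=\Big\lceil\frac{\Gamma C}{n\alpha}\Big\rceil,\qquad\beta=2^{-\Lambda}\alpha,\qquad Q=2^{2\Lambda},$$
$$R_1=\Big\lceil\frac{16\nu\Lambda^3d}{s}\Big\rceil,\qquad R_2=\Big\lceil\frac{128\nu n^2\Lambda^3}{(1-\rho)^2}\Big\rceil,\qquad\eta=\frac{\Lambda}{(1-\rho)R_2}.$$
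Each epoch uses fresh randomness and has three phases.

**Mask generation ($H_1=n^3R_1$ rounds).** A *job* $(i,S)$ consists of a receiver $i$ and a set $S\subseteq\mathcal V\setminus\{i\}$ of one or two senders. It is *available* in round $t$ if $S\subseteq N_i^t$.

For each job, every sender $j\in S$ draws uniform bits $a_j(k,p,q)$, where $1\le k\le d$, $0\le p<2\Lambda$ and $1\le q\le\Lambda$. The senders transmit corresponding bits simultaneously, $8\nu\Lambda$ times each. The receiver averages and rounds to decode $\sum_{j\in S}a_j(k,p,q)$. This takes $R_1$ rounds of service, which need not be consecutive. In each round, every receiver requests its first unfinished available job in a fixed order, if there is one.

A finished job gives sender $j$ the mask $z_{i,S,j}\in\mathbb Z_Q^d$ with coordinates $\sum_{p,q}2^pa_j(k,p,q)$. The receiver computes $\sum_{j\in S}z_{i,S,j}$ from the decoded sums.

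In every round of this phase, each receiver also *names* its lowest-numbered neighbor. Client $j$ sets
$$\lambda_j=\frac1n+\frac{2}{nH_1}\,\#\{(i,t):i\text{ names }j\text{ in round }t\}.$$
Thus $\sum_j\lambda_j=3$.

**Local computation ($B$ rounds).** At its current model $\theta_j$, client $j$ uses $B$ fresh samples to compute
$$\hat g_j=\frac1B\sum_{\xi}\mathrm{clip}_C\big(\nabla F_j(\theta_j,\xi)\big)+\mathcal N\Big(0,\frac{\lambda_jn^2\alpha^2}{d}I\Big),\qquad x_j=\lfloor\hat g_j/\beta\rfloor.\tag{3}$$
It forms $v_j\in\mathbb Z_Q^d$ from $x_j$ by subtracting every mask it sent and adding every mask sum it received. Only finished jobs count.

**Summation ($H_2=\lceil2\Lambda d/s\rceil R_2$ rounds).** Each of the $2\Lambda d$ binary digit positions of the $v_j$ gets one subcarrier for $R_2$ rounds. Client $i$ initializes $\chi_i$ to its own digit. In each round, every neighbor $j$ sends it $\frac12W_{ij}^t\,\mathrm{clip}_2(\chi_j)$. On receiving the normalized signal $\tilde y_i$, it updates
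$$\chi_i\leftarrow(1-\eta+\eta W_{ii}^t)\chi_i+2\eta\tilde y_i.\tag{4}$$
At the end it rounds $n\chi_i$ to estimate the number of ones in this position. From these counts it computes its estimate $\Sigma_i$ of $\sum_jv_j\bmod Q$, represented in $[-Q/2,Q/2)^d$.

> **Algorithm 1: DLPS-OA**
>
> Set $\theta_i=0$ for all $i$. For each of $K$ epochs, at all clients in parallel:
> 1. Generate the masks and the noise share $\lambda_i$.
> 2. Compute $x_i$ by (3), and its masked version $v_i$.
> 3. Compute $\Sigma_i$ by (4).
> 4. Update $\theta_i\leftarrow\theta_i-L^{-1}\mathrm{clip}_C(\beta\Sigma_i/n)$.

### 4.2 Convergence Analysis of DLPS-OA

Assumptions 1–3 correspond to those of [22]. That paper leaves the errors unevaluated in its theorem. To bound them, we quantify the resources in Assumption 4.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Variance and heterogeneity).** For all $i$ and $\theta$, $\mathbb E\|\nabla F_i(\theta,\xi_i)-\nabla f_i(\theta)\|^2\le\sigma_1^2$ and $\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma_2$.

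**Assumption 3 (Mixing).** Every $\mathcal W^t$ is symmetric and doubly stochastic, and $\|\mathcal W^t-\mathbf 1\mathbf 1^\top/n\|\le\rho<1$. In particular, each round's graph is connected.

**Assumption 4 (Resources).** We have $d_i^t\ge s$, $E_{ij}^t\ge E$ and $h_{ij}^t(k)\ge h_{\min}$, for some $1\le s\le d$ and $E,h_{\min}>0$.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 respects the power constraint in (2). It runs for $T=K(B+H)$ rounds, where $H=H_1+H_2$ and*
$$T=O\Big(\frac{L\Delta}{\alpha^2}\Big[\frac{\Gamma\sigma_1^2}{n\alpha^2}+\frac{\Gamma(\sigma_2+\Lambda\sqrt{L\Delta})}{n\alpha}+H\Big]\Big),\qquad H=O\Big(\frac{\nu\Lambda^4d}{s}\Big[n^3+\frac{n^2}{(1-\rho)^2}\Big]\Big).\tag{5}$$
*The model $\theta_i^t$ held by any client $i$ in round $t$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_i^t)\|^2\le9\alpha^2,$$
*and so does the average model $\bar\theta^t$.*

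**Proof (Theorem 1).** The bounds (5) follow from the parameter choices and $K\le2L\Delta/\alpha^2$.

Call a quantity *negligible* if it is at most $(P\Lambda)^c2^{-\Lambda}$ for a universal $c$ independent of $c_1$. We choose $c_1$ so that each of the finitely many negligible quantities below is at most $\delta/10$. Note that $C/\alpha$ and $R_2$ are at most $(P\Lambda)^{O(1)}$.

The first lemma is proved in Section 4.3.

**Lemma 1.** *The power constraint always holds. Outside an event of negligible probability, determined by the channel noise alone, all bit sums are decoded correctly and $\Sigma_i\equiv\sum_jx_j\pmod Q$ for all clients and epochs.*

The second lemma describes the exact sum.

**Lemma 2.** *Suppose all clients evaluate (3) at the same point $\vartheta$, and $\|\nabla f(\vartheta)\|\le C/4$. Then $e=\frac\beta n\sum_jx_j-\nabla f(\vartheta)$ satisfies*
$$\mathbb E\|e\|^2\le6\alpha^2,\qquad\Pr(\|e\|>10\Lambda\alpha)\le3\exp(-\Lambda).$$

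*Proof.* We split $e$ into bias, rounding error, sampling error and added noise.

We have $\|\nabla f_j(\vartheta)\|\le C/2$. Since $(u-a)_+\le u^2/(4a)$, clipping a stochastic gradient $g$ creates a bias of at most
$$\mathbb E(\|g\|-C)_+\le\mathbb E(\|g-\nabla f_j(\vartheta)\|-C/2)_+\le\frac{\sigma_1^2}{2C}\le\frac\alpha4.$$
Rounding contributes at most $\beta\sqrt d\le\alpha/4$.

The sampling error is a sum of $nB$ independent centered vectors, each of norm at most $2C/(nB)\le2\alpha$. Clipping is 1-Lipschitz, so their total variance is at most $\sigma_1^2/(nB)\le\alpha^2/2$. The added noise is independent and has law $\mathcal N(0,3\alpha^2I/d)$. Hence $\mathbb E\|e\|^2\le(1/2+\sqrt{7/2})^2\alpha^2\le6\alpha^2$.

For independent centered vectors of norm at most $a$ and total variance at most $v$, the norm of the sum exceeds $u$ with probability at most $2\exp(-u^2/(2v+2au))$ [21]. So the sampling error exceeds $5\Lambda\alpha$ with probability at most $2\exp(-\Lambda)$. By Gaussian concentration, the added noise exceeds $\sqrt3\alpha(1+\sqrt{2\Lambda})\le4.2\Lambda\alpha$ with probability at most $\exp(-\Lambda)$. Adding the four bounds proves the lemma. □

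Define a reference sequence by $\vartheta^0=0$ and $\vartheta^{l+1}=\vartheta^l-m^l/L$. Here $m^l=\frac\beta n\sum_jx_j$ is computed at $\vartheta^l$, with the samples and Gaussian draws of epoch $l$. Write $G_l=\|\nabla f(\vartheta^l)\|$ and $e_l=m^l-\nabla f(\vartheta^l)$. Smoothness gives
$$f(\vartheta^{l+1})\le f(\vartheta^l)-\frac{G_l^2-\|e_l\|^2}{2L},\qquad G_l^2\le2L\big(f(\vartheta^l)-\inf f\big).$$
Therefore
$$\sum_{u\le l}G_u^2\le2L\Delta+\sum_{u<l}\|e_u\|^2.\tag{6}$$

Let $\mathcal G_l$ be the event that $\|e_u\|\le10\Lambda\alpha$ for all $u<l$. On $\mathcal G_l$, inequality (6) gives $G_l\le11\Lambda\sqrt K\alpha\le C/4$, so Lemma 2 applies conditionally on the past. It follows that $\Pr(\mathcal G_K^c)\le3K\exp(-\Lambda)$ and
$$\mathbb E\Big[\mathbf 1_{\mathcal G_K}\sum_{l<K}G_l^2\Big]\le2L\Delta+\sum_{l<K}\mathbb E\big[\mathbf 1_{\mathcal G_l}\|e_l\|^2\big]\le8K\alpha^2.$$

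On $\mathcal G_K$ we have $\|m^l\|\le C/2$. Hence $\|\sum_jx_j\|_\infty\le nC/(2\beta)<Q/2$, because $2^{-\Lambda}nC/\alpha$ is negligible. So neither reduction modulo $Q$ nor the clipping in step 4 has any effect. If the conclusion of Lemma 1 also holds, induction shows that all clients hold $\vartheta^l$ throughout epoch $l$.

The remaining event has negligible probability. Every step has length at most $C/L$, so $\|\nabla f\|\le\sqrt{2L\Delta}+KC$ at all local and average models. This event therefore adds at most $\alpha^2$ to each expectation. All epochs have equal length, and the theorem follows. □

**Corollary 1.** *Given a budget of $T\ge1$ rounds, the parameters can be chosen so that each client's model $\hat\theta$ from a uniformly random epoch satisfies*
$$\mathbb E\|\nabla f(\hat\theta)\|^2=O\Big(\sigma_1\sqrt{\frac{L\Delta\Gamma}{nT}}+\Big(\frac{L\Delta\Gamma(\sigma_2+\Lambda\sqrt{L\Delta})}{nT}\Big)^{2/3}+\frac{L\Delta H}{T}\Big),$$
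*where $\Lambda=\lceil c_1\ln P\rceil$ is evaluated at $\alpha^2=L\Delta/T$.*

*Proof.* Take $\alpha^2$ to be a large constant times the displayed sum. Then $\alpha^2\ge L\Delta/T$, so $\Lambda$ is admissible, and (5) fits within the budget. If $\alpha^2>L\Delta$, keep the initial model, since $\|\nabla f(0)\|^2\le2L\Delta$. □

Apart from logarithms, bandwidth, power and topology enter only through the last term. The choice $\Gamma=1$ gives the optimal non-private rate $O(1/\sqrt{nT})$, which [22] obtains in the error-free case.

### 4.3 Transmit Power Allocation of DLPS-OA

On the first $s$ subcarriers, the transmitters use
$$b_{ij}^t(k)=\frac{h_{\min}\sqrt{E/s}}{h_{ij}^t(k)},$$
and the receiver divides its signal by $h_{\min}\sqrt{E/s}$. This gives the normalized channel with $\nu=\lceil s\sigma^2/(h_{\min}^2E)\rceil$.

**Proof (Lemma 1).** All symbols lie in $[-1,1]$, so each link uses energy at most $E$ per round.

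In mask generation, the averaged noise has variance at most $1/(8\Lambda)$. Its magnitude reaches $1/2$ with probability at most $2\exp(-\Lambda)$. If this never happens, all bit sums are decoded correctly. The masks then cancel, so $\sum_jv_j\equiv\sum_jx_j$.

Without clipping, (4) multiplies the state by the doubly stochastic matrix $(1-\eta)I+\eta\mathcal W^t$ and adds noise. The noiseless part stays in $[0,1]^n$. After $R_2$ rounds, its distance from consensus on the initial mean is at most
$$\sqrt n\,\big(1-\eta(1-\rho)\big)^{R_2}\le\sqrt n\exp(-\Lambda)<\frac1{4n}.$$
At any time, each coordinate of the noise part is a centered Gaussian of variance at most $4\eta^2\nu R_2\le1/(32n^2\Lambda)$. Its magnitude reaches $1/(4n)$ with probability at most $2\exp(-\Lambda)$. If this never happens, clipping is inactive and rounding $n\chi_i$ returns the exact count.

A union bound over these $(P\Lambda)^{O(1)}$ events completes the proof. □

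### 4.4 Privacy Guarantee of DLPS-OA

We identify a sample with its loss function. A dataset is any $n\times T$ array of differentiable losses.

**Definition 1 ($(\varepsilon,\delta)$-DP).** A view $Y$ is $(\varepsilon,\delta)$-DP if $\Pr_{\mathcal S}(Y\in\mathcal O)\le e^\varepsilon\Pr_{\mathcal S'}(Y\in\mathcal O)+\delta$ for all events $\mathcal O$ and all datasets $\mathcal S,\mathcal S'$ that differ in one protected sample.

**Definition 2 (Observers).** The *eavesdropper* sees all requests and all signals received by all clients, and every sample is protected from it. A *curious client* follows the protocol and sees its own samples, coins and received messages. The samples of all other clients are protected from it.

**Lemma 3 (Gaussian mechanism [10]).** *Let $0<\varepsilon<1$. Adding $\mathcal N(0,\varsigma^2I)$ to a function of $L_2$-sensitivity $S$ is $(\varepsilon,\delta)$-DP if $\varsigma>S\sqrt{2\ln(1.25/\delta)}/\varepsilon$.*

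**Theorem 2.** *Let Assumptions 3–4 hold, let $0<\varepsilon<1$, and let $\Gamma\ge4\sqrt{d\ln(3/\delta)}/\varepsilon$. Then the eavesdropper's view of the entire run is $(\varepsilon,\delta)$-DP, and so is each curious client's view. This remains true if all local models are published.*

**Proof (Theorem 2).** Let $\mathcal U=\mathcal V$ for the eavesdropper and $\mathcal U=\mathcal V\setminus\{o\}$ for a curious client $o$. Consider the epoch containing the changed sample, and condition on the past, including the models at its start.

Call a finished job *hidden* in the following two cases, and associate an edge with it:

- It has two senders $j,j'\in\mathcal U$. Its edge is $\{j,j'\}$.
- The observer is a client, and the job is $(i,\{j\})$ with $i,j\in\mathcal U$. Its edge is $\{i,j\}$.

These edges form a graph $\mathcal H$ on $\mathcal U$ that does not depend on the data.

**Lemma 4.** *Every component $X$ of $\mathcal H$ has $\sum_{j\in X}\lambda_j\ge1/2$.*

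*Proof.* There are at most $n^3/2$ jobs, and each is served for at most $R_1$ rounds. So at least $H_1/2$ rounds are *idle*, meaning that no job is served. In an idle round every available job is already finished.

For a curious client $o$, join two vertices of $\mathcal U$ by a simple path in the graph of an idle round. Edges that avoid $o$ belong to $\mathcal H$. A segment $j,o,j'$ can be replaced by the edge of the job $(o,\{j,j'\})$. So $\mathcal H$ is connected, and its weight is at least $(n-1)/n$.

For the eavesdropper, the ends of any even walk in an idle round's graph lie in the same component of $\mathcal H$. If $i\notin X$, a walk from $X$ to $i$ must therefore be odd, so every neighbor of $i$ lies in $X$. Hence each $i\notin X$ names a member of $X$ in every idle round, and
$$\sum_{j\in X}\lambda_j\ge\frac{|X|}n+\frac2{nH_1}\cdot\frac{H_1}2\,(n-|X|)=1.\qquad\square$$

*Only component sums are revealed.* Give the observer side information $\mathcal I$. It consists of all channel noise in the epoch, the observer's own variables, and all mask bits, with two exceptions:

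- In a hidden two-sender job, for each $(k,p)$, take the first $q$ with $a_j(k,p,q)+a_{j'}(k,p,q)=1$. Reveal this sum but conceal the two bits.
- In a hidden one-sender job, conceal the bits with $q=1$.

Then $\mathcal I$ determines the observer's signals during mask generation, and it is independent of $(x_j)_{j\in\mathcal U}$. Call $\mathcal I$ *bad* if some required $q$ does not exist, or if the noise in this epoch lies in the exceptional event of Lemma 1. This has negligible probability, which does not depend on the dataset.

Given a good $\mathcal I$, the concealed bits are independent and uniform, apart from the constraint that paired bits sum to one. Each hidden job with edge $\{j,j'\}$ therefore adds an independent uniform element of $\mathbb Z_Q^d$ to $v_j$ and subtracts it from $v_{j'}$. All other mask terms are known, and so is $v_o$ when the observer is client $o$.

The total unknown mask is the image of a uniform variable under a group homomorphism, so it is uniform on that image. By considering spanning trees, the image consists of all arrays that sum to zero on each component of $\mathcal H$. Hence the law of $(v_j)_j$ depends on $(x_j)_{j\in\mathcal U}$ only through the sums $x_X=\sum_{j\in X}x_j$. These sums are independent, and the changed sample affects only one of them.

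*That sum is private.* The vector $\hat g_X=\sum_{j\in X}\hat g_j$ is a Gaussian mechanism with sensitivity at most $2C/B\le2n\alpha/\Gamma$. By Lemma 4, its standard deviation is at least $n\alpha/\sqrt{2d}$. By Lemma 3, it is $(\varepsilon,\delta/2)$-DP.

To handle rounding, fix $j_0\in X$ and condition on the other $\hat g_j$. Then $x_X$ and $\lfloor\hat g_X/\beta\rfloor$ are the same function of two translates of $\hat g_{j_0}$. The translates differ by at most $n\beta\sqrt d$, and $\hat g_{j_0}$ has standard deviation at least $\alpha\sqrt{n/d}$. The total variation distance is thus at most $\sqrt n\,d\,2^{-\Lambda}$, which is negligible.

Consequently $(\mathcal I,(v_j)_j)$ is DP with parameters $\varepsilon$ and $\delta/2+(1+e)\delta/10+\delta/10<\delta$.

*The entire run is private.* The summation signals and all updated models are functions of $(v_j)_j$ and the channel noise. Earlier epochs do not use the changed sample. Later epochs depend on it only through the updated models, so they are post-processing. □

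## 5 LOWER BOUNDS

We now allow arbitrary randomized algorithms that access the losses as in Section 3.1. In each round, every client chooses a query point from its own view, then obtains its gradient, and then the clients communicate. The final output $\hat\theta$ may use all clients' information. An algorithm is *$\alpha$-accurate* if $\mathbb E\|\nabla f(\hat\theta)\|^2\le\alpha^2$ whenever Assumptions 1–2 hold and $f(0)-\inf f\le\Delta$.

Put $\ell=\ln(1/\delta)$ and $r=\ln(2dn^2T_\star)$. For a sufficiently large universal constant $c_2$, assume
$$0<\varepsilon<1,\qquad c_2\alpha\le\min\{\sqrt{L\Delta},\sigma_1,\sigma_2\},\qquad\ell\ge c_2r,\qquad d\ge c_2\ell L\Delta/\alpha^2.\tag{7}$$

**Theorem 3.** *Under (7), every $\alpha$-accurate algorithm that is $(\varepsilon,\delta)$-DP against each curious client needs $\Omega(T_\star)$ rounds. This holds even with unlimited noiseless communication and a trusted server.*

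A protocol uses *orthogonal links* if the clients have independent coins and exchange a finite sequence of signals, all seen by the eavesdropper. Each signal is generated from one prescribed sender's view and independent channel noise, which may be zero.

**Theorem 4.** *Assume (7), $\ell\ge c_2r^2$ and $d\ge c_2n\ell r^4$. Over orthogonal links, every $\alpha$-accurate algorithm that is $(\varepsilon,\delta)$-DP against the eavesdropper needs $\Omega(\sqrt n\,T_\star/r^2)$ rounds.*

**Remark 1.** Run Algorithm 1 with target $\alpha/3$ and the smallest $\Gamma$ allowed by Theorem 2. Whenever (7) holds and the first term in (5) dominates, the optimal number of rounds is $\Theta(T_\star)$. For example, take $d=\lceil\alpha^{-3}\rceil$ and $\delta=\alpha^c$ with $c$ large, and keep the other parameters fixed and positive. Both conditions then hold for all small $\alpha$, even with a single subcarrier.

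### 5.1 The Hard Function

Auxiliary notation is local to Section 5. Write $\theta=(x,w)\in\mathbb R^D\times\mathbb R^D$ with $D=\lfloor d/2\rfloor$, ignoring any remaining coordinate. Fix the following smooth maps:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.
- $q$ is nonincreasing, vanishes on $[-1,1]$, is constant on $[4,\infty)$, and has $q'=-1$ on $(-\infty,-2]\cup[2,3]$.
- $\phi(y)=1/(1+e^{-y})$, so $\phi'>0.1$ on $[-2,2]$.
- $\pi_R(x)=(1-\psi(2\|x\|/R))\,x$. It is the identity for $\|x\|\le R$ and has norm at most $2R$. Its first and second derivatives have operator norms $O(1)$ and $O(1/R)$.

Let $e_1,\dots,e_K\in\mathbb R^D$ be orthonormal, and define
$$y_k=\langle e_k,\pi_R(x)\rangle,\qquad\tilde w=\pi_{R_0}(w),\qquad\omega_k=\psi(y_{k-1})-\psi(y_k),$$
with the conventions $\psi(y_0)=1$ and $\psi(y_{K+1})=0$. For $D\times K$ matrices $Z$ and $U=[u_1,\dots,u_K]$, put
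$$\Phi=\sum_{k=1}^K\big[Mq(y_k)-\psi(y_{k+1})\phi(y_k)\big]+\frac\gamma{200}\|x\|^2+\frac12\|w\|^2,$$
$$A_Z=-\langle Z\pi_1(\omega),\tilde w\rangle,\qquad B_U=-\gamma\sum_{k=1}^K\psi\big(8\langle u_k,\tilde w\rangle\big)\phi(y_k).$$
After $k-1$ steps, $A_U$ pulls $w$ toward $u_k$. Once $w$ is correlated with $u_k$, the term $B_U$ reveals the next direction $e_k$.

**Lemma 5.** *There are universal positive constants $R_0,\gamma,M,c_3$ with the following property. Let $R=c_3\sqrt K$, let the operator norms of $U$ and $Z$ be at most $2$, and let all $\|u_k\|\ge3/4$. Put $f^0=\Phi+A_U+B_U$. Then:*

1. *$\Phi$, $A_Z$ and $B_U$ have $O(1)$-Lipschitz gradients, $\|\nabla A_Z\|+\|\nabla B_U\|=O(1)$, and $f^0(0)-\inf f^0=O(K)$.*
2. *$\|\nabla f^0\|>\gamma/20$ wherever $|y_K|<1$.*

*Proof.* (1) As a function of $y$, the sum in $\Phi$ has gradient $O(\sqrt K)$ and a tridiagonal Hessian with bounded entries. The map $y\mapsto\pi_1(\omega)$ and its first two derivatives are $O(1)$.

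Put $a=U^\top\tilde w$, so that $\|a\|\le4R_0$. As a function of $(y,a)$, $B_U$ has a block-diagonal Hessian with bounded $2\times2$ blocks. Its gradient is $O(\gamma\|a\|)$, because $\psi(t)$ and $\psi'(t)$ are $O(|t|)$.

The chain rule gives the derivative bounds, since the $O(1/R)$ second derivative of $\pi_R$ offsets the factor $\sqrt K$. Finally, $f^0(0)=0$, and each of the $O(K)$ terms is bounded below by a constant.

(2) We have $\nabla_wf^0=w-\pi_{R_0}'(w)^\top(U\pi_1(\omega)+b)$ with $\|b\|=O(\gamma R_0)$. Choose the constants in this order:

- Take $R_0>5\sup\|\pi_1'\|+1$.
- Take $\gamma\le1/2$ so small that $\|b\|\le1/32$.
- Take $M\ge1+\sup|\partial_{y_k}A_U|$.
- Take $c_3$ so large that $\|\nabla_xf^0\|\ge1$ when $\|x\|\ge R$. This is possible because $\nabla_xf^0-\gamma x/100$ is $O(\sqrt K)$, uniformly in $R$.

Suppose that $\|\nabla f^0\|\le\gamma/20$. Then $\|x\|<R$ and $\|w\|<R_0$, so both cutoffs are locally the identity, and $\|w-U\pi_1(\omega)\|\le1/16$.

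If $y_k\in(-\infty,-2]\cup[2,3]$, the derivative of $f^0$ along $e_k$ is at most $-1+0.03\gamma$, which is impossible. So each $y_k$ lies in $(-2,2)$ or exceeds $3$. If $|y_k|<2$, then $\partial_{y_k}A_U=0$, and that derivative is at most
$$-0.1\big(\psi(y_{k+1})+\gamma\psi(8a_k)\big)+0.02\gamma.$$
Hence neither $\psi(y_{k+1})$ nor $\psi(8a_k)$ equals $1$.

If $|y_K|<1$, let $k$ be the first index with $|y_k|<2$. By the last observation, all later coordinates also lie in $(-2,2)$. So $\omega$ is the $k$-th unit vector and $a_k\ge\|u_k\|^2-2/16\ge7/16$. This gives $\psi(8a_k)=1$, a contradiction. □

### 5.2 Proofs of Theorems 3 and 4

**The random instance.** Split the clients into groups $\mathcal A$ and $\mathcal B$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Each $i\in\mathcal A$ has a set $\mathcal J_i$ of $m$ labels, where $m\le d$ is chosen below. Let $\mathcal J=\bigcup_i\mathcal J_i$. For Theorem 3 these sets coincide, and we put $n_0=n$. For Theorem 4 they are disjoint, and we put $n_0=1$.

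Draw the orthonormal frame $(e_k)$ uniformly. Draw independent standard Gaussian vectors $\mu_k,g_{kJ}\in\mathbb R^D$ for $k\le K$ and $J\in\mathcal J$. Let $Z_J$ have columns $z_{kJ}=(\mu_k+g_{kJ})/\sqrt D$, and let $U$ be the average of the $Z_J$. The samples are as follows.

- A sample of $i\in\mathcal A$ has each label $J\in\mathcal J_i$ with probability $p/m$, and its loss is then $\Phi+\frac{n}{|\mathcal A|p}A_{Z_J}$. Otherwise it is *blank*, with loss $\Phi$.
- Every sample of $i\in\mathcal B$ has loss $\Phi+\frac n{|\mathcal B|}B_U$.

Since $A_Z$ is linear in $Z$, the global objective is $f^0$. Call the instance *valid* if $U$ and all $Z_J$ satisfy the hypotheses of Lemma 5. A valid instance has variance $O(1/p)$ and heterogeneity $O(1)$.

Rescale each loss $F$ to $(c_4\kappa^2/L)\,F(L\theta/(c_4\kappa))$, where $\kappa=40\alpha/\gamma$ and $c_4$ is a large constant. This multiplies gradients by $\kappa$. By (7), we can choose
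$$K=\Theta(L\Delta/\alpha^2)\ge1,\qquad p=\Theta(\alpha^2/\sigma_1^2)\le1,$$
with constants independent of $c_2$, so that every valid instance satisfies Assumptions 1–2 and the gap bound. Moreover, $\|\nabla f\|>2\alpha$ wherever $|y_K|<1$. We continue in unscaled coordinates.

Divide time into windows of
$$\tau=\Big\lceil\frac{m\ell}{2e^2\varepsilon pn_0}\Big\rceil$$
rounds. We may assume $T\le\sqrt nT_\star$, so that $nT$, $K$ and $|\mathcal J|$ are at most $e^r$. Suppose that $T\le K\tau$. We show that, with probability at least $1/2$, the instance is valid and the output has $|y_K|<1$. This contradicts $\alpha$-accuracy on some valid instance, and so proves $T>K\tau$.

A standard Gaussian $D\times K$ matrix has norm above $\sqrt D+\sqrt K+t$ with probability at most $2e^{-t^2/2}$ [25]. Together with concentration of $\|u_k\|$ and (7), this shows that the instance is invalid with probability at most $e^{r-\Omega(D)}$.

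**The censored run.** Modify the samples in window $k$ as follows. Set $e_l=0$ for $l\ge k$, set $z_{lJ}=0$ for $l>k$, and set $u_l=0$ in $B_U$ for $l\ge k$. The result is still a dataset, so the algorithm is private on it.

Call a query in window $k$ *safe* if $|y_l|<1$ for all $l\ge k$. For a client in $\mathcal B$, we also require $\langle u_l,\tilde w\rangle<1/4$ for all $l\ge k$. These quantities are computed with the true vectors.

Near a safe query, the true and censored losses coincide. With the same randomness, the two runs therefore agree if all queries of the censored run are safe. From now on, probabilities refer to the censored run.

Let $l\ge k$. Given $e_1,\dots,e_{k-1}$ and the run through window $k$, the vector $e_l$ is uniform on the unit sphere of a subspace of dimension at least $D-K$. Hence a query in that window has
$$\Pr(|y_l|\ge1)\le2\exp\big(-(D-K)/(8R^2)\big)\le2\delta.$$
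The same bound holds for $y_K$ at the output. For $l>k$, the Gaussian vector $u_l$ is independent of the query, so $\Pr(\langle u_l,\tilde w\rangle\ge1/4)\le e^{-\Omega(D)}$.

By (7), all the failure probabilities so far sum to less than $1/4$. It therefore suffices to prove that each query by a client in $\mathcal B$ in window $k$ satisfies
$$\Pr\big(\langle u_k,\tilde w\rangle\ge1/4\big)\le e^{-2r}.\tag{8}$$

Fix such a query, and write $\mu=\mu_k$ and $g_J=g_{kJ}$. Let $\mathcal F_0$ be generated by the sample labels, the frame, and all the Gaussian vectors other than $(g_J)_J$.

**Lemma 6.** *Let $Y$ be a view just before the query that is $(\varepsilon,\delta)$-DP for the samples of $\mathcal A$. Let $v$ be determined by $Y$ and $\mathcal F_0$, with $\|v\|\le1$. Then for every $J$,*
$$\Pr\big(|\langle v,g_J\rangle|>\sqrt{2\ell}\big)\le\delta':=(3+nT)\sqrt\delta.$$

*Proof.* Before the query, $g_J$ enters only through samples with label $J$ in the first $\tau-1$ rounds of window $k$. Their number is binomial with mean at most $\ell/(2e^2\varepsilon)$. By the Chernoff bound, it exceeds $\ell/(2\varepsilon)$ with probability at most $e^{-\ell/(2\varepsilon)}\le\sqrt\delta$.

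Condition on the instance and on labels for which this does not happen, and replace those samples by blanks. Apply Definition 1 once for each replaced sample. The conditional probability of the event is then at most $\delta^{-1/2}(p'+nT\delta)$, where $p'$ is its conditional probability after the replacement.

After the replacement, $v$ is independent of $g_J$. So $\mathbb Ep'\le2e^{-\ell}=2\delta$, and averaging proves the lemma. □

Put $\hat w=\tilde w/(2R_0)$ and $\zeta=\sum_Jg_J-\mu$. The vector $\zeta$ has law $\mathcal N(0,(|\mathcal J|+1)I)$ and is uncorrelated with every $\mu+g_J$. By joint Gaussianity it is independent of the dataset, and hence of $\hat w$. Moreover,
$$\sqrt D\,u_k=\Big(1+\frac1{|\mathcal J|}\Big)\sum_Jg_J-\zeta=\Big(1+\frac1{|\mathcal J|}\Big)\mu+\frac{\zeta}{|\mathcal J|}.\tag{9}$$

**Proof (Theorem 3).** Apply Lemma 6 to the querying client's view, with $v=\hat w$, for each of the $m$ labels. By the first identity in (9), except with probability $m\delta'+2\delta\le e^{-2r}$,
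$$\sqrt D\,|\langle u_k,\hat w\rangle|\le2m\sqrt{2\ell}+\sqrt{2(m+1)\ell}\le5m\sqrt\ell.$$
Take $m=\lfloor\sqrt{D/\ell}/(50R_0)\rfloor$, which is positive by (7). Then (8) holds, and
$$T>K\tau=\Omega\Big(\frac{Km\ell}{\varepsilon pn}\Big)=\Omega(T_\star).\qquad\square$$

**Proof (Theorem 4).** Let $\mathcal F_a$ be generated by $\mathcal F_0$ and the first $a$ signals. Let $\mathcal F$ be the last of these before the query. Write $\|\cdot\|_{(r)}$ for the $L^r$ norm of the Euclidean length.

Apply Lemma 6 to the eavesdropper's view, with $v$ the unit vector along $\mathbb E[g_J\mid\mathcal F]$ (or $0$ if this mean vanishes). The length of this mean is $\mathbb E[\langle v,g_J\rangle\mid\mathcal F]$. Jensen's and Hölder's inequalities give
$$\big\|\mathbb E[g_J\mid\mathcal F]\big\|_{(r)}\le\|\langle v,g_J\rangle\|_{(r)}\le\sqrt{2\ell}+\sqrt{D+2r}\,(\delta')^{1/(2r)}\le2\sqrt\ell,\tag{10}$$
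where the last step uses $\ell\ge c_2r^2$.

A client's *input* consists of its coins and, for $j\in\mathcal A$, the vectors $(g_J)_{J\in\mathcal J_j}$. Given $\mathcal F_0$, the inputs are independent. Given also the earlier signals, the law of each signal before the query depends only on its sender's input. By induction, the inputs remain independent given $\mathcal F_a$, and each signal changes only the conditional law of its sender's input. Hence the martingales
$$S_j(a)=\mathbb E\Big[\sum_{J\in\mathcal J_j}g_J\;\Big|\;\mathcal F_a\Big],\qquad j\in\mathcal A,$$
start at zero and move at disjoint times. Let $S_j$ denote their values at the query.

We use Burkholder's inequality [7]. For $r\ge2$, a Hilbert-space martingale $S$ that starts at zero and has sum of squared increments $[S]$ satisfies
$$(r-1)^{-1}\|[S]^{1/2}\|_{(r)}\le\|S\|_{(r)}\le(r-1)\|[S]^{1/2}\|_{(r)}.$$
Here $[\sum_jS_j]=\sum_j[S_j]$. Using both inequalities, the triangle inequality in $L^{r/2}$, and (10), we obtain
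$$\Big\|\sum_jS_j\Big\|_{(r)}\le r^2\Big(\sum_j\|S_j\|_{(r)}^2\Big)^{1/2}\le2r^2m\sqrt{n\ell}.$$

Enlarge $\mathcal F$ to $\mathcal F'$ by adding the querying client's coins. Then $\hat w$ and $\mu$ are $\mathcal F'$-measurable, and by conditional independence the conditional means of the $g_J$ do not change. Therefore
$$\langle\hat w,\mu\rangle=\Big\langle\hat w,\sum_jS_j\Big\rangle-\mathbb E\big[\langle\hat w,\zeta\rangle\mid\mathcal F'\big].$$
Also $\|\langle\hat w,\zeta\rangle\|_{(r)}\le\sqrt{r(nm+1)}$. The second identity in (9) now gives
$$\|\langle u_k,\tilde w\rangle\|_{(r)}=O\big(r^2m\sqrt{n\ell/D}\big).$$
Since $d\ge c_2n\ell r^4$, we can choose a positive integer $m=\Theta(r^{-2}\sqrt{d/(n\ell)})$ that makes this at most $1/(4e^2)$. Markov's inequality yields (8), and
$$T>K\tau=\Omega\Big(\frac{Km\ell}{\varepsilon p}\Big)=\Omega\big(\sqrt n\,T_\star/r^2\big).\qquad\square$$

## 6 CONCLUSION

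We have given a convergence theorem for resource-limited over-the-air learning that has no error floor and holds under a fixed privacy budget for the entire run. In high dimension its leading term is optimal up to a universal constant. For large $n$, no protocol over orthogonal links can match it.

The results have limits. They concern a new algorithm, not DLLR-OA itself, and a model in which each sample is queried once. We do not claim that the overhead $H$, which is polynomial in $n$, is optimal. Channel gains must be bounded away from zero. Finally, the eavesdropper observes the signals at the clients' receivers, and observers do not collude.
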